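\documentclass[a4paper,onecolumn,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}

\title{Limits of weighted integral inequalities for time-delay systems with a simple dominant root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted integral inequalities turn a Lyapunov-Krasovskii functional built on $N$ polynomial moments of the state into a linear matrix inequality that certifies a decay rate. We determine how much can be gained by choosing the weight. The systems are linear and exponentially stable, with one constant delay $h$ and a simple dominant root or conjugate pair $s_0$. Suppose that $\omega=\im s_0>0$ and that the decay rate responds to first order to the phase of the delay. Then, as $N\to\infty$, exponential weights miss the true rate by $((1+o(1))eh|s_0|/(4N))^{2N}$, while the best matrix weights miss it by $((1+o(1))eh\sqrt{\omega|s_0|}/(8N))^{4N}$. The weight can therefore double the order of convergence, and can do no more. The lower bound covers all inequalities in these moments that are valid for arbitrary integrands. The doubling persists when the matrix of the augmented state must be positive definite. If $s_0$ is real, suitable weights close the gap at a finite order.
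\end{abstract}

\section{Introduction}

The decay rate of a time-delay system is commonly estimated by the Lyapunov-Krasovskii functional (LKF) method and linear matrix inequalities (LMIs). One either applies the transformation $z=e^{\sigma t}x$, as in \cite{Xu}, or puts the weight $e^{2\sigma\theta}$ into the integral terms of the functional \cite{MK,BSG}. For the second approach, Hien and Trinh \cite{HT} derived weighted integral inequalities (WIIs) that extend the Jensen and Wirtinger-based inequalities \cite{SG13}, and proposed to refine them with polynomials of higher degree. Inequalities of arbitrary degree are available for constant weights \cite{SG15}, for multiple integrals \cite{GT} and for general weights \cite{FN,FSNX}. For a given weight, the best one is a least-squares bound \cite{FN}. Bajodek, Seuret and Gouaisbaut \cite{BaSG} proved that the Legendre hierarchy eventually certifies every exponentially stable system with one discrete delay, and estimated a sufficient order. Supergeometric convergence is known for a related positivity test \cite{BaGS}.

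These results optimize the inequality or increase its degree, but leave the weight as it is. The exponential is only one admissible choice, and sum-of-squares methods \cite{PPL} already treat polynomial weights as unknowns. We know of no estimate, from above or below, of what the choice of weight is worth when the augmented state is fixed.

In this paper, we answer this question asymptotically for the constant-delay system of \cite{HT}, assuming a simple dominant root $s_0$. Let $N$ be the number of moments in the augmented state, and let the gap be the true decay rate minus the best certified one. For a nonreal root and under an explicit nondegeneracy condition, the gap is $N^{-2N}e^{O(N)}$ with exponential weights, even if a fixed number of multiple integrals is added. With the best weights it is $N^{-4N}e^{O(N)}$. Both gaps are found up to factors $e^{o(N)}$. If the matrix of the augmented state must be positive definite, as in \cite{HT}, the best gap is $N^{-(4+o(1))N}$. For a real root the best gap is zero at a finite order.

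The reason is that a weight can absorb the modulus of the dominant mode, so that the moments have to resolve only its phase. A complex polynomial of degree $N$ has about $2N$ real parameters with which to do so. The same count underlies unitary rational approximation of the exponential \cite{JS}. Our lower bounds follow the idea that an LKF test also certifies certain perturbations of the delay \cite{ZKT}, and use the duality of the Markov moment problem \cite{KN}. Our construction starts from a complete-type functional \cite{KZ} and approximates it by polynomials, as in \cite{BaSG}, but treats the dominant mode separately.

Section II defines the tests. Section III gives estimates for exponential polynomials, and Section IV contains the main results. Examples and a conclusion follow in Sections V and VI.

\section{Preliminaries}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+A_2\int_{t-h}^tx(r)\,dr
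\end{equation}
with real $n\times n$ matrices and $h>0$. Its characteristic matrix is $\Delta(s)=sI-A_0-e^{-sh}A_1-s^{-1}(1-e^{-sh})A_2$. Integrals without limits, and norms of functions of $\theta$, are taken over $[-h,0]$. The complex polynomials of degree at most $k$ form the space $\mathbb P_k$.

For $N\ge1$, let $Y_k=\int\theta^kx(t+\theta)\,d\theta$, $\xi=\col\{x(t),Y_0,\dots,Y_{N-1}\}$ and $y(\theta)=\col\{x(t+\theta),\dot x(t+\theta)\}$. Given $\sigma\ge0$, consider
\begin{equation}\label{lkf}
V=\xi^TP\xi+\int y^T(\theta)S(\theta)y(\theta)\,d\theta .
\end{equation}
Here $P$ is symmetric, and the \emph{weight} $S$ is any absolutely continuous symmetric matrix function with
\[
S(-h)\ge0,\qquad W:=S'-2\sigma S\ge0 .
\]
The expression $\dot V+2\sigma V$ contains the term $-\int y^TWy$, which has to be estimated.

For an arbitrary $y=\col\{y_1,y_2\}$, let $\zeta(y)$ list the moments of $y_1$ of degree less than $N$ and those of $y_2$ of degree at most $N$. The best WII in these moments is
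\begin{equation}\label{wii}
\int y^TWy\ge m_W(\zeta(y)),\qquad
m_W(\zeta)=\inf\Big\{\int y^TWy:\ y\in L^\infty,\ \zeta(y)=\zeta\Big\}.
\end{equation}
By density, continuous functions give the same infimum. The function $m_W$ is a quadratic form. For example, if $W=\diag(W_1,0)$ with $W_1>0$ continuous, its matrix in $(Y_0,\dots,Y_{N-1})$ is the inverse of the block matrix $[\int\theta^{i+j}W_1^{-1}]_{0\le i,j<N}$; compare \cite[Theorem 1]{FN}.

Along solutions,
\begin{equation}\label{ibp}
\int p\,y_2=p(0)x(t)-p(-h)x(t-h)-\int p'y_1,\qquad p\in\mathbb P_N .
\end{equation}
Together with \eqref{sys}, this expresses $\xi$, $\dot\xi$, $y(0)$, $y(-h)$ and $\zeta$ linearly in $\chi=\col\{x(t),x(t-h),\dot x(t-h),Y_0,\dots,Y_{N-1}\}$. Therefore $\dot V+2\sigma V\le\Phi(\chi)$, where
\[
\Phi(\chi)=2\xi^TP(\dot\xi+\sigma\xi)+y^T(0)S(0)y(0)-y^T(-h)S(-h)y(-h)-m_W(\zeta).
\]

\begin{definition}
The pair $(P,S)$ \emph{certifies the rate $\sigma$ at order $N$} if, for some $c>0$, $V\ge c|x(t)|^2$ on all $H^1$ histories and $\Phi(\chi)\le-c|x(t)|^2$ for all $\chi$. The weight is \emph{exponential} if $e^{-2\sigma\theta}S(\theta)$ is a matrix polynomial of degree at most $d$, where $d\ge1$ is fixed throughout.
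\end{definition}

\begin{remark}
A solution of the LMI in \cite[Theorem 1]{HT} gives a certificate with $N=d=2$, $P>0$ and
\[
S=e^{2\sigma\theta}\diag\big(Q,\ (\theta+h)R+\tfrac12(\theta+h)^2Z\big).
\]
Raising the degree of the polynomials and enlarging the augmented state increases $N$. Adding multiple integrals increases $d$. Inequalities with free matrices in the same moments are dominated by \eqref{wii}. The definition does not cover delay partitioning, nonpolynomial moments, or inequalities that use $y_2=y_1'$ beyond \eqref{ibp}.
\end{remark}

We make the following assumption in both theorems.

\smallskip\noindent
\textbf{(A)} The number $s_0=-\sigma_*+i\omega$, with $\sigma_*>0$ and $\omega\ge0$, is a simple zero of $\det\Delta$. All zeros other than $s_0$ and $\bar s_0$ have real part less than $-\sigma_*$.
\smallskip

The solution associated with $s_0$ shows that no rate above $\sigma_*$ can be certified. Let $g_N$ be $\sigma_*$ minus the supremum of the rates certified at order $N$, with $\sup\emptyset=0$. Define $g_N^+$ in the same way under the restriction $P>0$, and $g_N^{\exp}$ under the restriction to exponential weights.

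Choose $u,v$ with $\Delta(s_0)v=0$, $u^T\Delta(s_0)=0$ and $u^T\Delta'(s_0)v=1$, taking them real if $\omega=0$. Put
\[
b=e^{-s_0h}(A_1-A_2/s_0)^Tu,\qquad \mu=b^Tv .
\]
Replacing $e^{-sh}$ by $(1+\eta)e^{-sh}$ changes $\Delta(s)$ into $\Delta_\eta(s)=\Delta(s)-\eta e^{-sh}(A_1-A_2/s)$. By the implicit function theorem, the root moves to
\begin{equation}\label{root}
s(\eta)=s_0+\mu\eta+O(\eta^2).
\end{equation}
Thus $\im\mu\ne0$ means that the decay rate responds to first order to the phase of the delay.

We write $a_N\lesssim b_N$ if $a_N\le e^{o(N)}b_N$, uniformly in any polynomials involved, and $a_N\approx b_N$ if also $b_N\lesssim a_N$. The same notation is used with other indices. Finally, let
\[
\eps_k(r)=\frac{(rh/4)^k}{k!}.
\]
Note that $\eps_{N+j}(r_N)\approx\eps_N(r)$ if $j$ is fixed and $r_N\to r>0$.

\section{Estimates for exponential polynomials}

In this section $t=\theta+h/2$. Let $\Lambda(z)=\prod_{j=0}^M(z-z_j)$, where all $z_j$ lie in a disc that does not depend on $M$. For $\rho\in\mathbb P_M$ put
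\[
U_\rho(\theta)=\frac1{2\pi i}\oint\frac{e^{zt}\rho(z)}{\Lambda(z)}\,dz ,
\]
where the contour encloses all $z_j$. By partial fractions, the $U_\rho$ are exactly the solutions of $\Lambda(d/d\theta)U=0$.

\begin{lemma}\label{lm1}
As $M\to\infty$, the following hold.

(i) On every fixed disc, $|\rho(z)|\lesssim\|U_\rho\|_\infty/\eps_M(1)$.

(ii) There are real $\rho_M\in\mathbb P_M$ such that $\rho_M\to1$ locally uniformly and $\|U_{\rho_M}\|_{C^1}\lesssim\eps_M(1)$.
\end{lemma}

\begin{proof}
Write $\rho=\sum a_kz^k$, and let $\varpi(t)=\sum a_kt^{M-k}/(M-k)!$ be the function obtained when $\Lambda$ is replaced by $z^{M+1}$. Dividing $\rho/\Lambda$ by $z$ corresponds to applying $J=\int_0^t$. Hence
\[
\varpi=\prod_j(1-z_jJ)\,U_\rho .
\]
By Cauchy's estimate on $|w|=M^{-1/2}$, the $k$th Taylor coefficient of $\prod_j(1-z_jw)^{\pm1}$ is at most $M^{k/2}e^{O(\sqrt M)}$ in modulus. Also $\|J^k\|\le(h/2)^k/k!$ in the uniform norm. Summing these series, and using Markov's inequality for $\varpi'$, we obtain
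\begin{equation}\label{transfer}
\|\varpi\|_\infty\lesssim\|U_\rho\|_\infty,\qquad \|U_\rho\|_{C^1}\lesssim\|\varpi\|_\infty .
\end{equation}

On the circle $|t|=h\sqrt M/2$, the Bernstein-Walsh inequality gives
\[
|\varpi(t)|\le(\sqrt M+\sqrt{M+1})^M\|\varpi\|_\infty\le2(2\sqrt M)^M\|\varpi\|_\infty .
\]
Cauchy's estimate and $(M-k)!\le M!\,(e/M)^k$ now yield
\begin{equation}\label{coef}
|a_k|\le\frac{2\|\varpi\|_\infty}{\eps_M(1)}\Big(\frac{eh}{2\sqrt M}\Big)^k .
\end{equation}
This proves (i). For (ii), take $\varpi=2\eps_M(1)T_M(2t/h)$, where $T_M$ is the Chebyshev polynomial. Then $a_0=1$, and \eqref{transfer} and \eqref{coef} give the claim.
\end{proof}

\begin{lemma}\label{lm2}
Let $\omega>0$ and $m\to\infty$.

(i) Let $s=s_m\to s_0$, $p\in\mathbb P_{m-1}$, $\lambda\in\mathbb R$ and $U=\im(pe^{s\theta})-\lambda$. Then
\[
|\lambda|\lesssim\frac{\|U\|_\infty}{\eps_{2m}(|s_0|)},\qquad
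|p(\theta)e^{s\theta}|\lesssim\frac{\|U\|_\infty}{\eps_{2m}(\omega)} .
\]
The second bound holds on every fixed complex disc, and hence also in $C^1[-h,0]$.

(ii) There are $p_m\in\mathbb P_{m-1}$ with $\|\im(p_me^{s_0\theta})-1\|_{C^1}\lesssim\eps_{2m}(|s_0|)$ and with $|p_m|\lesssim(|s_0|/\omega)^{2m}$ on every fixed disc.

(iii) There are $q_m\in\mathbb P_{m-1}$ with $q_me^{i\omega\theta}\to1$ locally uniformly in $\mathbb C$ and $\|\im(q_me^{i\omega\theta})\|_{C^1}\lesssim\eps_{2m}(\omega)$.
\end{lemma}

\begin{proof}
(i) Take $\Lambda=z(z-s)^m(z-\bar s)^m$ and write $U=U_\rho$. The residue at $0$ is $-\lambda=\rho(0)/|s|^{2m}$. The residue at $s$ is $pe^{s\theta}/(2i)$. We compute the latter on the boundary of
\[
\{z:\ \im z>1/m,\ |z-\re s|<2\im s\},
\]
where $|\Lambda|\ge m^{-1}((\im s)^2-m^{-2})^m$. Both bounds follow from Lemma \ref{lm1}(i).

(ii) Use the same $\Lambda$ with $s=s_0$, and divide $U_{\rho_{2m}}$ by $-\rho_{2m}(0)/|s_0|^{2m}$. The bound on $p_m$ follows from (i).

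(iii) Take $\Lambda=(z^2+\omega^2)^m$ and $\rho=\rho_{2m-1}$. Then $U_\rho=\im(qe^{i\omega\theta})$ with
\[
qe^{i\omega\theta}=\frac1\pi\oint\frac{e^{zt}\rho(z)}{(z^2+\omega^2)^m}\,dz ,
\]
where the contour bounds the upper half of the disc $|z|\le2\omega$. Divide by $\pi^{-1}\int_{-2\omega}^{2\omega}(z^2+\omega^2)^{-m}dz\approx\omega^{-2m}$. The contribution of the arc tends to zero, since $|z^2+\omega^2|\ge3\omega^2$ there. On the real segment, the normalized density concentrates at $z=0$. So the quotient tends to $1$, and Lemma \ref{lm1}(ii) bounds its imaginary part.
\end{proof}

\section{Limits of exponential estimates}

\subsection{Exponential weights}

\begin{theorem}\label{th1}
Assume (A) and $\mu\notin[0,\infty)$. Then $g_N^{\exp}\approx\eps_N(|s_0|)^2$, that is,
\[
\lim_{N\to\infty}N\,(g_N^{\exp})^{1/(2N)}=\frac{eh|s_0|}4 .
\]
The same holds if $P>0$ is required.
\end{theorem}

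The proof uses two lemmas, both valid for general weights. The first excludes certificates and the second constructs them.

\begin{lemma}\label{lm3}
Let $s\ne0$, $\sigma=-\re s\ge0$, $|1+\eta|\le1$ and $\det\Delta_\eta(s)=0$. Suppose that a complex function $f\in L^\infty$ satisfies
\begin{equation}\label{mom}
\int\gamma'f=\gamma(0)-(1+\eta)\gamma(-h)\qquad\text{for all }\gamma\in e^{s\theta}\mathbb P_N .
\end{equation}
Then no pair $(P,S)$ with $\int e^{-2\sigma\theta}(1-|f|^2)W\ge0$ certifies $\sigma$ at order $N$. In particular, no pair at all does so if
\begin{equation}\label{length}
\re\big[\gamma(0)-(1+\eta)\gamma(-h)\big]\le\int|\gamma'|\qquad\text{for all }\gamma\in e^{s\theta}\mathbb P_N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_\eta(s)w=0$ with $w\ne0$. Put $\delta=(1+\eta)e^{-sh}$ and $y_0=\col\{w,sw\}$. Define a complex vector $\chi$ by
\[
x(t)=w,\qquad y(-h)=\delta y_0,\qquad Y_k=w\int\theta^ke^{s\theta}f .
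\]
By \eqref{ibp} and \eqref{mom}, the associated $\zeta$ is the moment vector of the function $e^{s\theta}f(\theta)y_0$. Taking $p=1$ gives $sY_0=(1-\delta)w$, so the right side of \eqref{sys} equals $sw$. Hence $y(0)=y_0$ and $\dot\xi=s\xi$.

Since $\re s=-\sigma$, the terms containing $P$ cancel in $\Phi(\re\chi)+\Phi(\im\chi)$. By \eqref{wii}, this sum is at least
\[
y_0^*\Big[S(0)-e^{2\sigma h}S(-h)-\int e^{-2\sigma\theta}|f|^2W\Big]y_0
=y_0^*\int e^{-2\sigma\theta}(1-|f|^2)W\,y_0\ge0 .
\]
A certificate would make it at most $-c|w|^2$, a contradiction.

Finally, $\gamma'$ determines $\gamma$ because $s\ne0$. Under \eqref{length}, the right side of \eqref{mom} is a linear functional of $\gamma'\in L^1$ of norm at most one. The Hahn-Banach theorem then provides $f$ with $|f|\le1$.
\end{proof}

\begin{lemma}\label{lm4}
Assume (A). Let real symmetric $n\times n$ functions $S_N$ converge in $C^1$ to $S_\infty$, where $S_\infty>0$ and $S_\infty'-2\sigma_*S_\infty>0$ on $[-h,0]$. Let $\kappa_N>0$ be bounded and let $0<\sigma_N<\sigma_*$. Denote by $e_N$ the $C^1$ distance from
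\begin{equation}\label{key}
S_N(\theta)e^{\bar s_0\theta}\bar v-\kappa_Ne^{-s_0\theta}b
\end{equation}
to $\mathbb P_{N-1}^n$. If $e_N^2=o(\kappa_N(\sigma_*-\sigma_N))$, then for large $N$ the rate $\sigma_N$ is certified at order $N$ with the weight $\diag(S_N,0)$.

Moreover, there is $\kappa_*>0$, depending only on the system and $S_\infty$, such that one can take $P>0$ when $\kappa_N\equiv\kappa_*$.
\end{lemma}

\begin{proof}
We write $\sigma,\kappa$ for $\sigma_N,\kappa_N$. The constants $c,C>0$ do not depend on $N$. Note that $e_N\to0$ and $e_N^2=o(\kappa)$.

\emph{Step 1: regular forms.} Identify $\varphi\in H^1$ with $(\varphi(0),\varphi)\in\mathbb R^n\times L^2$. Put $\|\varphi\|^2=|\varphi(0)|^2+\int|\varphi|^2$ and $\nn\varphi^2=\|\varphi\|^2+|\varphi(-h)|^2$. The generator of \eqref{sys} is
\[
\mathcal A\varphi=\Big(A_0\varphi(0)+A_1\varphi(-h)+A_2\int\varphi,\ \varphi'\Big).
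\]
For a quadratic form $K$, let $K(\cdot,\cdot)$ be its bilinear form, and let $D_\sigma K(\varphi)=2K(\mathcal A\varphi,\varphi)+2\sigma K(\varphi)$. This is $\dot K+2\sigma K$ along solutions.

Call a linear functional or a quadratic form \emph{regular} if it has the shape
\[
\lambda(\varphi)=k_0^T\varphi(0)+\int k_1^T\varphi,\qquad
K(\varphi)=\varphi(0)^TK_0\varphi(0)+2\varphi(0)^T\!\int K_1\varphi+\iint\varphi^TK_2\varphi ,
\]
with kernels in $H^1$ of the interval or the square. Its norm $|\cdot|$ is the sum of the norms of its coefficients. Call it \emph{polynomial} if the kernels have degree less than $N$ in each variable. The polynomial forms are exactly the forms $\xi^TP\xi$. Integration by parts and the trace theorem give
\begin{equation}\label{reg}
\begin{gathered}
|\lambda(\varphi)|\le C|\lambda|\,\|\varphi\|,\qquad|\lambda(\mathcal A\varphi)|\le C|\lambda|\,\nn\varphi,\\
|K(\varphi)|\le C|K|\,\|\varphi\|^2,\qquad|D_\sigma K(\varphi)|\le C|K|\,\nn\varphi^2 .
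\end{gathered}
\end{equation}

\emph{Step 2: the stable part.} Let $\varphi_0=e^{s_0\theta}v$ and
\[
\ell(\varphi)=u^T\varphi(0)+\int\big(e^{-s_0\theta}b+A_2^Tu/s_0\big)^T\varphi .
\]
Direct computation gives $\ell\mathcal A=s_0\ell$ and $\ell(\varphi_0)=1$. Put $\iota=2$ if $\omega>0$ and $\iota=1$ otherwise. The spectral projection on the dominant modes is $\Pi\varphi=\iota\re(\ell(\varphi)\varphi_0)$. Let $\psi=\varphi-\Pi\varphi$, and define
\[
E(\varphi)=\iota|\ell(\varphi)|^2,\qquad G(\varphi)=L\int_0^\infty e^{2\sigma_*t}|x(t;\psi)|^2dt,
\]
where $x(t;\psi)$ is the solution with history $\psi$ and $L=|S_\infty(0)|+1$.

We check that $G$ is regular. Let $X$ be the fundamental matrix, with $X(t)=0$ for $t<0$, and let $X_1(t)=X(t)-\iota\re(e^{s_0t}vu^T)$. By (A) and the spectral decomposition \cite[Chapter 7]{HV}, $X_1$ is $O(e^{-\sigma_1t})$ on $[-h,\infty)$ for some $\sigma_1>\sigma_*$. By \eqref{sys}, the same is true of its derivative, apart from the jump at $0$. Variation of constants gives
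\[
x(t;\psi)=X_1(t)\varphi(0)+\int B(t,\theta)\varphi(\theta)\,d\theta,\qquad
B(t,\theta)=X_1(t-\theta-h)A_1+\int_0^{\theta+h}X_1(t-r)\,dr\,A_2 .
\]
The map $\theta\mapsto e^{\sigma_*t}B(t,\theta)$ is bounded into $L^\infty(0,\infty)$ and Lipschitz into $L^1(0,\infty)$. So the kernels of $G$ are Lipschitz.

Replacing $B(t,\cdot)$ by its Bernstein polynomials gives nonnegative forms whose kernels converge uniformly to those of $G$, with bounded Lipschitz constants. They therefore converge weakly in $H^1$. By Mazur's lemma, there are polynomial forms $G_N\ge0$ with $|G_N-G|\to0$.

\emph{Step 3: an exact functional.} Put $\langle\varphi_1,\varphi_2\rangle=\int\varphi_1^TS_N\varphi_2$ and
\[
V^\circ(\varphi)=\kappa E(\varphi)+G(\varphi)+\langle\psi,\psi\rangle .
\]
We have $D_{\sigma_*}E=0$, $D_{\sigma_*}G=-L|\psi(0)|^2$ and
\[
D_{\sigma_*}\langle\psi,\psi\rangle=\big[\psi^TS_N\psi\big]_{-h}^0-\int\psi^T(S_N'-2\sigma_*S_N)\psi .
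\]
Also, by \eqref{sys}, $|\psi(0)|$ is bounded by a multiple of the $L^2(-h,h)$ norm of $x(\cdot;\psi)$. Hence, for large $N$,
\begin{equation}\label{ideal}
V^\circ\ge\kappa|\ell(\varphi)|^2+c\|\psi\|^2,\qquad
D_\sigma V^\circ\le-2\kappa(\sigma_*-\sigma)|\ell(\varphi)|^2-c\nn\psi^2 .
\end{equation}

\emph{Step 4: polynomial approximation.} The form
\[
K=V^\circ-\langle\varphi,\varphi\rangle=G+\kappa E-2\langle\Pi\varphi,\varphi\rangle+\langle\Pi\varphi,\Pi\varphi\rangle
\]
is regular, and $K(\bar\varphi_0,\cdot)=\kappa\ell-\langle\bar\varphi_0,\cdot\rangle$. Up to sign and an additive constant, the kernel of this functional is \eqref{key}. So it lies within $Ce_N$ of a polynomial functional $k_N(\bar\varphi_0,\cdot)$, which we take real if $\omega=0$. Extend $k_N$ in its first argument to the range of $\Pi$ by conjugation and linearity.

There are projections $\Pi_N$ onto the range of $\Pi$ whose coordinates are polynomial functionals converging to those of $\Pi$. To obtain them, approximate the coordinates of $\Pi$ and compose with the inverse of the restriction to that range. With $\tilde\varphi=\Pi_N\varphi$ and $\tilde\psi=\varphi-\tilde\varphi$, define
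\begin{equation}\label{VN}
V(\varphi)=\langle\varphi,\varphi\rangle+G_N(\tilde\psi)+2k_N(\tilde\varphi,\tilde\psi)+K(\tilde\varphi).
\end{equation}
The last three terms are polynomial in $\varphi$, so $V$ has the form \eqref{lkf}. Moreover,
\[
V-V^\circ=(G_N-K)(\tilde\psi)+2(k_N-K)(\tilde\varphi,\tilde\psi).
\]
Since $\Pi\tilde\psi=(\Pi-\Pi_N)\varphi$, the first term is a regular form of norm $o(1)$. Since $\tilde\psi=(I-\Pi_N)\psi$, it depends only on $\psi$. The second term is a sum of at most two products of a bounded regular functional of $\varphi$ with a regular functional of $\psi$ of norm $O(e_N)$. As $\Pi$ commutes with $\mathcal A$, \eqref{reg} yields
\[
|V-V^\circ|\le o(1)\|\psi\|^2+Ce_N|\ell(\varphi)|\,\|\psi\|,\qquad
|D_\sigma(V-V^\circ)|\le o(1)\nn\psi^2+Ce_N|\ell(\varphi)|\,\nn\psi .
\]
By the hypothesis on $e_N$, these errors are absorbed in \eqref{ideal}. Thus, for large $N$ and some $c_N>0$,
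\begin{equation}\label{strict}
V\ge c_N\|\varphi\|^2,\qquad D_\sigma V\le-c_N\nn\varphi^2 .
\end{equation}

Fix $\chi$ and any $y_1\in L^\infty$ with moments $Y_k$. Approximate $y_1$ in $L^2$ by $H^1$ functions with the endpoint values prescribed by $\chi$, and pass to the limit in \eqref{strict}. Taking the supremum over $y_1$ gives $\Phi(\chi)\le-c_N|x(t)|^2$. The weight is admissible because $S_N'-2\sigma S_N\ge S_N'-2\sigma_*S_N>0$.

\emph{Step 5: positivity of $P$.} Let $\kappa$ be constant, and add $\beta|k_N(\bar\varphi_0,\tilde\psi)|^2$ to \eqref{VN}. The functional inside the modulus depends only on $\psi$. It converges to $-\int\bar\varphi_0^TS_\infty\psi$, which does not depend on $\kappa$. So we can fix $\beta>0$, independently of $\kappa$, such that for large $N$ the new term uses at most half of the margin $c\nn\psi^2$ in \eqref{ideal}. Then \eqref{strict} persists. We have
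\[
K(\tilde\varphi)\ge(\kappa-C)|\ell(\tilde\varphi)|^2,\qquad
|k_N(\tilde\varphi,\tilde\psi)|\le2|\ell(\tilde\varphi)|\,|k_N(\bar\varphi_0,\tilde\psi)|,
\]
with $C$ independent of $\kappa$. Since $G_N\ge0$, the polynomial part of $V$ is nonnegative for $\kappa_*=C+4/\beta$. Thus $P\ge0$, and \eqref{strict} allows us to add a small multiple of the identity to $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $c>0$ and write $\eps=\eps_N(|s_0|)$.

\emph{Lower bound.} Since $\mu\notin[0,\infty)$, there is $\eta_0$ with $\re\eta_0<0<\re(\mu\eta_0)$. Let $0\le\sigma_*-\sigma\le e^{-cN}\eps^2$. By \eqref{root}, $\sigma=-\re s$ for $s=s(\eta)$, where $\eta=\tau\eta_0$ and $0\le\tau\le C(\sigma_*-\sigma)$. For large $N$ we have $|1+\eta|\le1$.

For $\gamma\in e^{s\theta}\mathbb P_N$ and $r\in\mathbb P_{d-1}$, put $R(\theta)=-\gamma(-h)+\int_{-h}^\theta r$. Then $\|\gamma+R\|_\infty\le\|\gamma'+r\|_1$. Apply Lemma \ref{lm1}(i) to $\gamma+R$ with $\Lambda=z^{d+1}(z-s)^{N+1}$. The polynomial $R$ is the residue at $0$, and integration over $|z|=1/N$ gives
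\[
\|R\|_\infty\lesssim\|\gamma'+r\|_1/\eps .
\]
So the functional $\gamma'+r\mapsto\eta\gamma(-h)+\tau\int r$ has norm $\lesssim\tau/\eps$ on a subspace of $L^1$. By the Hahn-Banach theorem it is represented by some $F\in L^\infty$ with the same norm. For large $N$, $\|F\|_\infty^2\le2\tau$.

The function $f=1-F$ satisfies \eqref{mom}. For an exponential weight, $\Omega=e^{-2\sigma\theta}W\ge0$ is a polynomial of degree less than $d$. Therefore
\[
\int(1-|f|^2)\Omega=\int(2\re F-|F|^2)\Omega=\int(2\tau-|F|^2)\Omega\ge0 .
\]
Lemma \ref{lm3} excludes $\sigma$. Hence $g_N^{\exp}\ge e^{-cN}\eps^2$ for large $N$.

\emph{Upper bound.} Take $\sigma_N=\sigma_*-e^{cN}\eps^2$, $S_N=(\theta+h+1)e^{2\sigma_N\theta}I$ and $\kappa_N=\kappa_*$. Both exponents in \eqref{key} tend to $-s_0$. Interpolating the derivative of \eqref{key} at Chebyshev points and integrating gives $e_N\lesssim\eps$. Lemma \ref{lm4} certifies $\sigma_N$ with $P>0$. Since $c$ is arbitrary, the theorem follows.
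\end{proof}

\begin{remark}
For $A_2=0$ one may instead test the stability of $z=e^{\sigma t}x$ with polynomial weights of degree at most $d$. If $\omega>0$ and $\mu\notin[0,\infty)$, the proof of the lower bound applies with $s+\sigma$ in place of $s$, and shows that the gap is $\gtrsim\eps_N(\omega)^2$. So the exponential transformation does not improve the exponent $2N$.
\end{remark}

\subsection{Arbitrary weights}

\begin{theorem}\label{th2}
Assume (A).

(i) If $\omega>0$ and $\im\mu\ne0$, then $g_N\approx\eps_{2N}(\omega)\,\eps_{2N}(|s_0|)$, that is,
\[
\lim_{N\to\infty}N\,g_N^{1/(4N)}=\frac{eh\sqrt{\omega|s_0|}}8 .
\]

(ii) Under the same conditions, $\log g_N^+=-(4+o(1))N\log N$.

(iii) If $\omega=0$, then $g_N=g_N^+=0$ for all large $N$.
\end{theorem}

\begin{proof}
In (i) and (ii), write $\eps'=\eps_{2N}(\omega)$ and $\eps''=\eps_{2N}(|s_0|)$, and fix $c>0$.

\emph{Lower bound in (i) and (ii).} Let $0\le\sigma_*-\sigma\le e^{-cN}\eps'\eps''$. Since $\im\mu\ne0$, \eqref{root} gives $\sigma=-\re s$ for $s=s(\eta)$, where $\eta=e^{i\tau}-1$ with $\tau$ real and $|\tau|\le C(\sigma_*-\sigma)$. For $0\ne\gamma\in e^{s\theta}\mathbb P_N$, put
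\[
I_0=\int|\gamma'|,\qquad I_1=\int|\im\gamma'|,\qquad D=\int\big(|\gamma'|-\re\gamma'\big).
\]
We have $(\im\gamma')^2\le2|\gamma'|(|\gamma'|-\re\gamma')$, so the Cauchy-Schwarz inequality gives $I_1^2\le2I_0D$. The function $U=\im\gamma-\im\gamma(-h)$ satisfies $\|U\|_\infty\le I_1$. By Lemma \ref{lm2}(i),
\[
I_0+|\gamma(-h)|\lesssim I_1/\eps',\qquad|\im\gamma(-h)|\lesssim I_1/\eps'' .
\]
In particular, $I_1>0$ and $I_1\lesssim D/\eps'$. Consequently,
\[
|\re(\eta\gamma(-h))|\le|\tau|\,|\im\gamma(-h)|+\tau^2|\gamma(-h)|
\lesssim\Big(\frac{|\tau|}{\eps'\eps''}+\frac{\tau^2}{\eps'^2}\Big)D .
\]
The bracket is $O(e^{-cN})$, so the left side is at most $D$ for large $N$, uniformly in $\gamma$. This gives \eqref{length}, and Lemma \ref{lm3} excludes $\sigma$ for every weight. Thus $g_N^+\ge g_N\gtrsim\eps'\eps''$.

\emph{The weights.} Fix a real polynomial $a$ with $a>0$ and $a'>\sigma_*a$ on $[-h,0]$, for instance a $C^1$ approximation of $e^{(\sigma_*+1)\theta}$. Then $S_\infty=ae^{\sigma_*\theta}I$ satisfies the hypotheses of Lemma \ref{lm4}. The complex symmetric matrix
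\[
\Gamma=\frac{bv^T+vb^T}{|v|^2}-\frac{v^*b}{|v|^4}\,vv^T
\]
satisfies $\Gamma\bar v=b$. For a complex symmetric matrix polynomial $Q_N$ of degree less than $N$, define
\begin{equation}\label{weight}
S_N=e^{2\sigma_*\theta}\re\big(\kappa_N\Gamma+Q_Ne^{s_0\theta}\big),
\end{equation}
with real and imaginary parts taken entrywise. Since $2\sigma_*+\bar s_0=-s_0$, the function \eqref{key} equals
\[
Q_N\bar v-ie^{-s_0\theta}\im\big(\kappa_N\Gamma+Q_Ne^{s_0\theta}\big)\bar v .
\]
Therefore
\begin{equation}\label{err}
e_N\le C\big\|\im\big(\kappa_N\Gamma+Q_Ne^{s_0\theta}\big)\big\|_{C^1}.
\end{equation}

\emph{Upper bound in (i).} With $p_m,q_m$ from Lemma \ref{lm2} and $m=N-\deg a$, take
\[
Q_N=aq_mI-\kappa_Np_m\im\Gamma,\qquad\kappa_N=e^{-cN}(\omega/|s_0|)^{2N}.
\]
Then $\kappa_N\|p_m\|_{C^1}\to0$, so $S_N\to S_\infty$ in $C^1$. By \eqref{err}, $e_N\lesssim\eps'+\kappa_N\eps''\lesssim\eps'$. Hence $e_N^2/\kappa_N\lesssim e^{cN}\eps'\eps''$, and Lemma \ref{lm4} certifies $\sigma_N=\sigma_*-e^{2cN}\eps'\eps''$. Since $c$ is arbitrary, (i) follows.

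\emph{Upper bound in (ii).} Now $\kappa_N=\kappa_*$, so the large real part of $p_me^{s_0\theta}$ must be cancelled. Fix $\beta\in(0,1)$, and put $k=\lceil\beta N\rceil$ and $m=N-k$. For real $\theta$ let
\[
F_N(\theta)=e^{\sigma_*\theta}\,\frac{\re\big(\Gamma-p_me^{s_0\theta}\im\Gamma\big)}{\re(q_me^{i\omega\theta})}.
\]
Put $H=2|s_0|^2/\omega^2$, and choose $R>2h$ with $H(2h/R)^\beta<1$. By Lemma \ref{lm2}, for large $N$ the function $F_N$ extends holomorphically to $|\theta|\le R$ and is bounded there by $H^N$. Its Taylor polynomial $r_N$ of degree $k$ at $0$ is real and symmetric, and
\[
\|F_N-r_N\|_{C^1}\le CH^N(2h/R)^k\to0,\qquad\|r_N\|_{C^1}\le CH^N .
\]
Take $Q_N=aq_mI-\kappa_*(p_m\im\Gamma+q_mr_N)$, which has degree less than $N$ for large $N$. Then
\[
S_N=e^{\sigma_*\theta}\re(q_me^{i\omega\theta})\big[aI+\kappa_*(F_N-r_N)\big]\to S_\infty
\]
in $C^1$. By \eqref{err},
\[
e_N\lesssim H^N\eps_{2m}(\omega)+\eps_{2m}(|s_0|)\le N^{-2(1-\beta)N}e^{O(N)} .
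\]
Lemma \ref{lm4} gives $g_N^+\le N^{-4(1-\beta)N}e^{O(N)}$. Letting $\beta\to0$ proves (ii).

\emph{Proof of (iii).} Here $\Gamma$ and $s_0$ are real. Take $\kappa_N=\kappa_*$ and $Q_N=aI-\kappa_*r_N\Gamma$, where $r_N$ is now the Taylor polynomial of $e^{\sigma_*\theta}$ of degree $N-1$. Then $S_N\to S_\infty$ in $C^1$, and $e_N=0$ by \eqref{err}. So Lemma \ref{lm4} applies to every sequence $\sigma_N\in(0,\sigma_*)$. If $g_N^+>0$ for infinitely many $N$, choosing $\sigma_N>\sigma_*-g_N^+$ for those $N$ gives a contradiction.
\end{proof}

\begin{remark}
Under the conditions of (i), the two theorems give $g_N\approx(\omega/|s_0|)^{2N}g_{2N}^{\exp}$. To bring the gap below a tolerance $\delta\to0$, exponential weights need
\[
N\sim\frac{\log(1/\delta)}{2\log\log(1/\delta)}
\]
moments. The best weights need asymptotically half as many, with or without $P>0$. If $\omega=0$ and $\mu<0$, exponential weights leave a positive gap at every order, because $g_N^{\exp}$ is nonincreasing, whereas the weights \eqref{weight} close it.
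\end{remark}

\begin{remark}
The weights \eqref{weight} involve no derivative terms. Once they are fixed, the test is a strict LMI in $P$, of dimension $(N+2)n$, together with the positivity condition. They are built from the dominant root and its eigenvectors, so Theorem \ref{th2} describes what the method can reach and does not give a procedure for finding the root. For fixed $N$ and $\sigma$, however, the certifying pairs $(P,S)$ form a convex set, since $m_W$ is concave in $W$.
\end{remark}

Lemma \ref{lm3} also gives a limit at each finite order, without assumption (A). Above a certain frequency, no weight can detect the phase of the delay. The same threshold occurs in unitary rational approximation \cite{JS}.

\begin{proposition}\label{pr1}
Let $s=-\sigma+i\nu$ with $\sigma\ge0$ and $\nu h\ge(N+1)\pi$. If $\det\Delta_\eta(s)=0$ for some $\eta$ with $|1+\eta|\le1$, then no pair $(P,S)$ certifies $\sigma$ at order $N$.
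\end{proposition}

\begin{proof}
By \eqref{length}, it suffices to show that $\int|\gamma'|\ge|\gamma(0)|+|\gamma(-h)|$ for $\gamma=pe^{s\theta}$ with $p\in\mathbb P_N$. This is clear if $\gamma$ has a zero in $[-h,0]$. Otherwise each linear factor of $p$ changes its argument by less than $\pi$, so the argument of $\gamma$ increases by at least $\nu h-N\pi\ge\pi$. Hence some value $\gamma(\theta_1)$ lies on the ray opposite to $\gamma(-h)$. The length of the curve is then at least $|\gamma(-h)|+|\gamma(\theta_1)|+\big(|\gamma(0)|-|\gamma(\theta_1)|\big)$.
\end{proof}

\section{Examples}

\begin{example}\rm
For the scalar equation $\dot x=a_0x+a_1x(t-h)$,
\[
\mu=\frac{s_0-a_0}{1+h(s_0-a_0)},\qquad\im\mu=\frac{\omega}{|1+h(s_0-a_0)|^2}.
\]
So the nondegeneracy condition holds whenever $\omega>0$. For $\dot x=-x(t-1)$ we have $s_0=-0.3181+1.3372i$ to four decimals. With rounded constants, Theorems \ref{th1} and \ref{th2} give
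\[
g_N^{\exp}=\Big(\frac{0.934+o(1)}N\Big)^{2N},\qquad g_N=\Big(\frac{0.461+o(1)}N\Big)^{4N}.
\]
\end{example}

\begin{example}\rm
The effect of the weight can already be seen with one moment. Consider $\dot x=-ax+\int_{t-1}^tx(r)\,dr$ with $a>1$. Its decay rate solves $a-\sigma_*=\int e^{-\sigma_*\theta}$. For a continuous $w>0$ and $\lambda>0$, take
\[
V=x^2(t)+\lambda\int e^{2\sigma\theta}\Big(\int_{-1}^\theta e^{-2\sigma r}w(r)\,dr\Big)x^2(t+\theta)\,d\theta .
\]
With $J_1=\int e^{-2\sigma\theta}w$ and $J_2=\int1/w$, we get
\[
\Phi=(2\sigma-2a+\lambda J_1)x^2+2xY_0-\lambda Y_0^2/J_2 .
\]
This is negative definite for some $\lambda$ exactly when $a-\sigma>\sqrt{J_1J_2}$. The choice $w=e^{\sigma\theta}$, with half the usual exponent, gives $\sqrt{J_1J_2}=\int e^{-\sigma\theta}$ and certifies every $\sigma<\sigma_*$. For $a=2+(e^2-1)/2$ we have $\sigma_*=2$, while the same functional with $w=e^{2\sigma\theta}$ stops at about $1.87$.
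\end{example}

\begin{example}\rm
Consider $\ddot z+\omega_0^2z=kz(t-1)$ in first-order form, with $\omega_0=25\pi/6$ and small $k>0$. Two roots are close to $\pm i\omega_0$, and the real parts of the others tend to $-\infty$ as $k\to0$. The system is exponentially stable, with $\sigma_*=k/(4\omega_0)+O(k^2)$.

For $0\le\sigma\le\sigma_*$, put $s=-\sigma+i\sqrt{\omega_0^2-\sigma^2}$ and $1+\eta=e^{s}(s^2+\omega_0^2)/k$. Then $\det\Delta_\eta(s)=0$, $\im s>4\pi$, and
\[
|1+\eta|\le2\sigma\omega_0/k\le1/2+O(k).
\]
By Proposition \ref{pr1}, no weight certifies even $\sigma=0$ at any order $N\le3$. This includes the order $N=2$ used in \cite{HT}.
\end{example}

\section{Conclusion}

For constant-delay systems with a simple nonreal dominant root and $\im\mu\ne0$, the best weights double the order of convergence of LMI decay rate estimates based on polynomial moments. No weight and no inequality of the type \eqref{wii} does better. For a simple real dominant root, suitable weights close the gap at a finite order. Under the restriction $P>0$ we have determined the exponent of the best gap but not the constant. Multiple dominant roots and time-varying delays are not treated.

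\end{document}
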